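# MEMORY SPAN OF AN INFORMATION STRUCTURE AND LOWER SEMICONTINUITY OF THE COST FOR JUMP DIFFUSIONS WITH RELAXED CONTROLS IN THE DRIFT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study Lipschitz jump diffusions controlled through the drift by a controller who may forget. To each information structure we attach a number, its memory span. Every cost is lower semicontinuous in the vague topology if and only if this number is zero, and we compute the number for all Gaussian information structures. Next, let the controller retain the last $\delta$ time units of a Markov signal with transition densities, or of the increments of a Lévy process with a Gaussian part. Then a cost is lower semicontinuous if and only if it is convex along variations of duration $\delta$. Existence theorems for nonconvex problems are also given.

## 1. Introduction

In deterministic control, relaxed controls form a compact set on which the cost is continuous, so optimal controls exist without convexity [2]. For stochastic systems one usually compactifies the laws of the controls instead [3, 4]. The limit may then need randomness that the controller does not possess, because the adapted processes are not closed under convergence in law [5].

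Ahmed and Charalambous [1] keep the probability space fixed. Their controls are adapted to a family of $\sigma$-algebras $\mathcal G_t\subset\mathcal F_t$ and carry the vague (weak star) topology, in which compactness is automatic. They assert that the state depends continuously on the control [1, Lemma 3.1]. From this they derive lower semicontinuity of the cost, existence, and realizability by regular controls [1, Theorems 3.2 and 8.1].

The continuity assertion does not hold in that generality. If the diffusion coefficient is controlled, it fails already for deterministic controls [6], and hence for every information structure. We therefore put the control in the drift. Even so, let $\dot x=u$, $x(0)=0$, and let $u^n$ vanish before $T/2$ and equal $\epsilon_n$ afterwards, where the $\epsilon_n$ are independent fair signs known at time $T/2$. Then $u^n\to0$ weakly, while $|x^n(T)|=T/2$.

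The controller in this example has to *remember* $\epsilon_n$. But the formulation of [1] does not require $\mathcal G_t$ to increase with $t$, so it also covers controllers with short memory or none. This raises our question: **how much convexity does lower semicontinuity require, given what the controller remembers?**

We introduce a number $\mathfrak m(\mathcal G)\in[0,T]$, the memory span, and prove the following under the Lipschitz assumptions of Section 2.

1. The continuity assertion holds for all systems, or equivalently all costs are lower semicontinuous, if and only if $\mathfrak m(\mathcal G)=0$. Optimal relaxed controls then exist (Theorem 3.3).
2. For every Gaussian information structure, $\mathfrak m(\mathcal G)$ is given by a formula involving only linear statistics (Theorem 4.2).
3. Let the controller see a sliding window of length $\delta$ of a Markov process with transition densities, or of the increments of a Lévy process with a Gaussian part. Then a given cost is lower semicontinuous if and only if it is convex along variations confined to time intervals of length $\delta$ (Theorem 5.2). This criterion does not extend to all information structures (Remark 5.4).
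4. A smooth control-affine problem with bounded coefficients, a convex control set and a strongly convex control cost has an optimal regular control whenever $\mathfrak m(\mathcal G)$ is below a threshold depending only on the data and the horizon (Theorem 6.1).

The equivalences concern semicontinuity. We do not claim that an optimal control fails to exist whenever semicontinuity fails.

The closest earlier results that we know give sufficient conditions. Fleming [7] and Ahmed and Teo [8] use parabolic equations to treat memoryless feedback for nondegenerate diffusions. For finitely many decision makers, continuity or existence is known when the joint law of the observations is absolutely continuous with respect to a product measure [9, 10, 11]. Corollary 3.4 is the continuous time form of that condition. Remark 4.3 shows that the span can vanish although the condition fails for every pair of times.

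Several ideas come from other fields. Lemma 3.2 is an averaging lemma in the spirit of [12]. Theorem 5.2 is modelled on the problem of compensated compactness [13], which asks whether convexity along the directions of oscillation suffices for semicontinuity. The answer is negative for general gradients [14], and positive for diagonal $2\times2$ gradients [15] and for nonlocal double integrals [16]. The operator that defines the span is a multiple of a random scan Gibbs sampler, whose spectral gap in the finite dimensional Gaussian case is determined by linear functions [17]. We need its essential spectrum, where a second term appears.

Section 2 sets up the problem and Section 3 introduces the span. Section 4 treats Gaussian information, Section 5 sliding windows, and Section 6 regular controls.

## 2. Formulation of the Control Problem

Let $(\Omega,\mathcal F,\mathcal F_{t\ge0},P)$ satisfy the usual conditions, with $L^2=L^2(\Omega,\mathcal F,P)$ separable. It carries an $\mathcal F_t$-Brownian motion $W$ and a compensated $\mathcal F_t$-Poisson measure $q$ with finite Lévy measure $\pi$ on a mark space $Z$. Expectation is denoted by $\mathcal E$, and $I=[0,T]$.

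An *information structure* is a family $\mathcal G=(\mathcal G_t)_{t\in I}$ of complete $\sigma$-algebras $\mathcal G_t\subset\mathcal F_t$, not necessarily increasing, such that
$$t\longmapsto E_tf\equiv\mathcal E\{f\mid\mathcal G_t\}$$
is measurable for each $f\in L^2$. This holds if $\mathcal G_t$ is generated by the values at $t$ of countably many measurable processes.

Let $U\subset R^d$ be compact. The set $\mathcal U_{ad}$ consists of the measurable processes $u$ with values in the probability measures $\mathcal M_1(U)$ such that $u_t$ is $\mathcal G_t$-measurable for almost every $t$. The $U$-valued controls form the subset $\mathcal U^r$ of regular controls. A function of $\xi\in U$ is extended to measures by integration. The system and the cost are
$$dx(t)=b(t,x(t),u_t)\,dt+\sigma(x(t))\,dW(t)+\int_ZC(x(t-),z)\,q(dz\times dt),\qquad x(0)=x_0,\tag{1}$$
$$J(u)=\mathcal E\Big\{\int_0^T\ell(t,x(t),u_t)\,dt+\Phi(x(T))\Big\},\tag{2}$$
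where $x_0$ is square integrable and $\mathcal F_0$-measurable. All data are Borel, and we assume throughout:

**(A1)** $b$ is continuous in $\xi$. The maps $b,\sigma,C$ are Lipschitz and of linear growth in $x$, uniformly in the other variables.

**(A2)** $\ell$ is continuous in $\xi$, $\ell(t,0,\xi)$ is bounded, and
$$|\ell(t,x,\xi)-\ell(t,x',\xi)|+|\Phi(x)-\Phi(x')|\le K(1+|x|+|x'|)|x-x'|.$$

The noise may be degenerate. We write $x^u$ for the solution of (1), and $K$ for constants that may change from line to line.

Choose a dense sequence $(\varphi_i)$ in the unit ball of $C(U)$, and identify $\mu\in\mathcal M_1(U)$ with $(2^{-i}\int\varphi_i\,d\mu)_{i\ge1}\in l^2$. Then $\mathcal M_1(U)$ is a compact convex subset of $l^2$, and $\mathcal U_{ad}$ is a bounded closed convex subset of $L^2(I\times\Omega;l^2)$. The vague topology of [1] is the weak topology of this set, which is compact and metrizable. It makes no difference whether test processes $g_t$ are adapted, since $g_t$ can be replaced by $E_tg_t$.

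Let $\mathcal V$ be the compact space of deterministic relaxed controls. Its topology is given by the metric $d$ below, and $D$ is the corresponding distance between random controls:
$$d(\nu,\nu')^2=\int_0^T\Big|\int_0^t(\nu_s-\nu'_s)\,ds\Big|^2dt,\qquad D(u,u')^2=\mathcal E\,d(u,u')^2 .$$
On $\mathcal U_{ad}$, norm convergence implies $D$-convergence, which implies vague convergence.

**Lemma 2.1**

(i) For each $\varepsilon>0$ there is $F\in L^1(\Omega;C(\mathcal V))$ such that $|J(u)-\mathcal EF(\omega,u(\omega))|\le\varepsilon$ for all $u\in\mathcal U_{ad}$.

(ii) $J$ is uniformly continuous with respect to $D$. If $D(u^n,u)\to0$, then $\sup_t\mathcal E|x^{u^n}(t)-x^u(t)|^2\to0$.

**Proof.** Put $t_l=lT/N$. For $\nu\in\mathcal V$ define $X_0=x_0$ and
$$X_{l+1}=X_l+\int_{t_l}^{t_{l+1}}b(t,X_l,\nu_t)\,dt+\sigma(X_l)\big(W(t_{l+1})-W(t_l)\big)+\int_ZC(X_l,z)\,q(dz\times(t_l,t_{l+1}]).$$
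Since $\pi$ is finite, this is a pathwise definition. By induction each $X_l$ is continuous in $\nu$. Also $1+|X_{l+1}|\le(1+|X_l|)Y_l$, where the $Y_l$ are square integrable, do not depend on $\nu$, and are independent of one another and of $x_0$. Hence $\sup_\nu|X_l|\in L^2$.

Let $X(t,\nu)=X_l$ on $[t_l,t_{l+1})$ and $X(T,\nu)=X_N$. The usual Gronwall estimate for the Euler scheme uses only the constants in (A1). It gives
$$\sup_u\sup_t\mathcal E|x^u(t)-X(t,u)|^2\le K/N.$$
By (A2), assertion (i) holds for large $N$ with $F(\omega,\nu)=\int_I\ell(t,X(t,\nu),\nu_t)\,dt+\Phi(X_N)$.

For fixed $N$, dominated convergence shows that the moduli of continuity in $\nu$ of $F$ and of the $X_l$ tend to zero in $L^1$ and in $L^2$, respectively. Together with the uniform approximations above, this proves (ii). $\bullet$

## 3. Memory Span and Existence of Optimal Relaxed Controls

Call a sequence of random variables, or of processes, *null* if it is uniformly bounded and tends weakly to zero in the corresponding $L^2$ space. Define a positive operator on $L^2$ by
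$$Af=\int_0^TE_tf\,dt,\qquad\text{so that}\qquad(Af,f)=\int_0^T\|E_tf\|^2dt .$$

**Definition 3.1** The *memory span* of $\mathcal G$ is
$$\mathfrak m=\mathfrak m(\mathcal G)=\sup\Big\{\limsup_n\,(Af_n,f_n):\ (f_n)\text{ null},\ \|f_n\|=1\Big\}.$$

If $\|f\|=1$ and $f$ is known to the controller on a set of times of measure $\delta$, then $(Af,f)\ge\delta$. Thus $\mathfrak m$ measures how long arbitrarily fine details of $\omega$ can be retained, with partial knowledge counted in proportion. A filtration that is nonatomic at every positive time has $\mathfrak m=T$.

**Lemma 3.2**

(i) Every null sequence $(v^n)$ of real $\mathcal G_t$-adapted processes satisfies
$$\mathcal E\Big|\int_0^Tv^n_t\,dt\Big|^2\le\mathfrak m\|v^n\|^2+o(1).\tag{3}$$

(ii) If $0\le m'<\mathfrak m$, there is such a sequence with $|v^n|\le1$ and
$$\liminf_n\Big(\mathcal E\Big|\int_0^Tv_t^n\,dt\Big|^2-m'\|v^n\|^2\Big)>0.$$

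**Proof.** The variables $f_n=\int_Iv^n_t\,dt$ form a null sequence, and
$$\|f_n\|^2=\int_0^T(v^n_t,E_tf_n)\,dt\le\|v^n\|\,(Af_n,f_n)^{1/2}.$$
Along any subsequence on which $\|f_n\|$ stays away from zero, we have $(Af_n,f_n)\le(\mathfrak m+o(1))\|f_n\|^2$. This gives (3).

For (ii), take a null sequence with $\|f_n\|=1$ and $(Af_n,f_n)\to m''>m'$. The processes $v^n_t=E_tf_n$ are null, and
$$\|v^n\|^2=(Af_n,f_n),\qquad\mathcal E\Big|\int_0^Tv_t^n\,dt\Big|^2=\|Af_n\|^2\ge(Af_n,f_n)^2 .$$
The lower limit in (ii) is therefore at least $m''(m''-m')>0$. Multiplication by a fixed positive constant makes $|v^n|\le1$. $\bullet$

**Theorem 3.3** For an information structure $\mathcal G$ the following are equivalent.

(a) $\mathfrak m(\mathcal G)=0$.

(b) For every $U$ and every system (1) satisfying (A1), vague convergence $u^n\to u$ implies $\sup_t\mathcal E|x^{u^n}(t)-x^u(t)|^2\to0$.

(c) For every $U$ and all data satisfying (A1) and (A2), $J$ is vaguely lower semicontinuous.

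When they hold, $J$ is vaguely continuous, it attains its minimum on $\mathcal U_{ad}$, and this minimum equals $\inf_{\mathcal U^r}J$.

**Proof.** Assume (a), and let $u^n\to u$ vaguely. Apply (3) to each coordinate of $(u^n-u)1_{[0,t]}$. Dominated convergence gives $D(u^n,u)\to0$. Lemma 2.1 now yields (b) and the continuity of $J$.

If (b) holds, then (A2) gives
$$J(u^n)-J(u)=\mathcal E\int_I\ell(t,x^u(t),u^n_t-u_t)\,dt+o(1)\longrightarrow0,$$
which proves (c).

Suppose $\mathfrak m>0$. Take $U=\{-1,1\}$, $b=\xi$, $\sigma=C=\ell=0$, $x_0=0$ and $\Phi(x)=-x^2$. A relaxed control is then determined by its mean. Let $u^n$ have the means $v^n$ of Lemma 3.2(ii), with $m'=0$. The vague limit has mean zero and cost zero, whereas $\limsup J(u^n)<0$. Thus (c) implies (a).

The minimum is attained by compactness. Finally, the measurable sets in $I\times\Omega$ whose sections lie in $\mathcal G_t$ for almost every $t$ form a $\sigma$-algebra on which $dt\times P$ is nonatomic. Over a nonatomic finite measure space, ordinary functions are dense among Young measures [18, Theorem 2.2.3]. Hence $\mathcal U^r$ is vaguely dense in $\mathcal U_{ad}$, and the last assertion follows. $\bullet$

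**Corollary 3.4** Let $\mathcal G_t$ be generated by $y(t)$, where $y$ is a measurable adapted process. Suppose that for almost every $(s,t)$ the law of $(y(s),y(t))$ is absolutely continuous with respect to the product of its marginals. Then $\mathfrak m(\mathcal G)=0$.

**Proof.** Let $(f_n)$ be null and fix such a pair $(s,t)$. Write $E_sf_n=g_n(y(s))$ and $E_tf_n=h_n(y(t))$. The functions $g_n\otimes h_n$ are uniformly bounded. They tend weak star to zero for the product measure, since product functions are total in $L^1$. Testing against the joint density gives $(E_sf_n,E_tf_n)\to0$. Integration over $(s,t)$ gives $\|Af_n\|\to0$. $\bullet$

The hypothesis holds if $y$ takes countably many values, or if $(y(s),y(t))$ has a Lebesgue density for $0<s<t$.

## 4. Memory Span of Gaussian Information Structures

Let $H\subset L^2$ be a closed linear space of centred Gaussian variables. Suppose that $\mathcal G_t$ is generated by a closed subspace $H_t\subset H$, with orthogonal projection $P_t$.

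For a bounded positive operator $B$, the essential norm $\|B\|_e$ is the supremum of $\limsup(Bh_n,h_n)$ over unit vectors $h_n$ tending weakly to zero. It is zero in finite dimension. We use two standard facts. The positive part of $B-\lambda$ is compact for $\lambda\ge\|B\|_e$. Also $\|(1-Q_j)B(1-Q_j)\|\to\|B\|_e$ whenever finite rank projections $Q_j$ increase to the identity.

Put
$$A_k=\int_0^TP_t^{\otimes k}\,dt\ \text{ on }H^{\otimes k},\qquad\mathfrak e=\|A_1\|_e,\qquad\mathfrak h=\sup_{h\in H,\ h\neq0}\mathrm{Leb}\{t:h\in H_t\},$$
with $\mathfrak h=0$ if $H=\{0\}$.

**Lemma 4.1** $\|A_k\|_e\le\mathfrak e$ for every $k\ge1$.

**Proof.** We use induction on $k$ and the inequalities $A_k\le A_1\otimes1$ and $A_k\le1\otimes A_{k-1}$. Let $f_n$ be unit vectors tending weakly to zero, and let $Q_j$ be finite rank projections increasing to the identity of $H$. After passing to a subsequence, $\|(Q_j\otimes1)f_n\|^2\to\alpha_j$ for each $j$, and $\alpha_j\uparrow\alpha\le1$.

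For $i<j$ write $f_n=g_n+r_n+h_n$, where $g_n=(Q_i\otimes1)f_n$ and $h_n=((1-Q_j)\otimes1)f_n$. Expanded in a basis of the range of $Q_i$, the vector $g_n$ has finitely many components, each tending weakly to zero in $H^{\otimes(k-1)}$. The induction hypothesis gives $\limsup(A_kg_n,g_n)\le\mathfrak e\alpha_i$. Consequently
$$\limsup_n(A_kf_n,f_n)\le\mathfrak e\alpha_i+\|(1-Q_j)A_1(1-Q_j)\|(1-\alpha_j)+2\int_0^T\|(1-Q_j)P_tQ_i\|\,dt+2T\sqrt{\alpha_j-\alpha_i}.$$
The integral tends to zero as $j\to\infty$, because $Q_i$ has finite rank. Letting $j\to\infty$ and then $i\to\infty$, we obtain the bound $\mathfrak e\alpha+\mathfrak e(1-\alpha)=\mathfrak e$. $\bullet$

We shall use the weak quantum de Finetti theorem [19, Theorem 2.2], which goes back to [20].

*Let $f_N$ be symmetric unit vectors in the $N$-th tensor power of a separable complex Hilbert space, with $N\to\infty$ along a sequence. Let $\gamma_N^k$ be the partial trace, over the last $N-k$ factors, of the projection onto $f_N$. Suppose that $\gamma_N^k\to\gamma^k$ weak star in the trace class for every $k$. Then there is a probability measure $\mu$ on the closed unit ball such that, for all $k$ and all bounded $B$,*
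$$\mathrm{tr}(\gamma^kB)=\int(Bh^{\otimes k},h^{\otimes k})\,\mu(dh).\tag{4}$$

**Theorem 4.2** Every Gaussian information structure satisfies
$$\mathfrak m(\mathcal G)=\max\{\mathfrak e,\mathfrak h\}.$$
In particular, if every $H_t$ is finite dimensional, then $\mathfrak m(\mathcal G)=\mathfrak h$.

**Proof.** *Lower bound.* For $h\ne0$, the variables $\sin(nh)/\|\sin(nh)\|$ form a null sequence by the Riemann–Lebesgue lemma. They are $\mathcal G_t$-measurable whenever $h\in H_t$. Hence $\mathfrak m\ge\mathfrak h$.

If $\mathfrak e>0$, choose orthonormal $h_n\in H$ with $(Ah_n,h_n)=(A_1h_n,h_n)\to\mathfrak e$. Truncate $h_n$ at $\pm L$ and normalize. The resulting variables are independent, centred and uniformly bounded, so they form a null sequence. Their $L^2$ distance from $h_n$ does not depend on $n$ and vanishes as $L\to\infty$. Hence $\mathfrak m\ge\mathfrak e$.

*Upper bound.* The $k$-th Wiener chaos of $H$ is identified with the symmetric tensors in $H^{\otimes k}$, and $E_t$ acts on it as $P_t^{\otimes k}$ [21, Chapter 4]. Thus $A$ is the direct sum of a rank one operator and the restrictions $A_k^s$, $k\ge1$, of the $A_k$ to symmetric tensors. By Lemma 4.1,
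$$\mathfrak m\le\|A\|_e\le\max\{\mathfrak e,\Lambda\},\qquad\Lambda\equiv\limsup_N\|A_N^s\|.$$

To bound $\Lambda$, complexify $H$ and choose symmetric unit vectors with $(A_Nf_N,f_N)\to\Lambda$ along a sequence. By a diagonal argument we may assume that each $\gamma_N^k$ has a weak star limit $\gamma^k$. Since $P_t^{\otimes N}\le P_t^{\otimes k}\otimes1$, we have
$$\Lambda\le\limsup_N\mathrm{tr}(\gamma_N^kA_k).$$
Write $A_k-\mathfrak e=B_+-B_-$ in terms of positive and negative parts. By Lemma 4.1, $B_+$ is compact, so $\mathrm{tr}(\gamma_N^kB_+)\to\mathrm{tr}(\gamma^kB_+)$. Fatou's lemma gives $\liminf\mathrm{tr}(\gamma_N^kB_-)\ge\mathrm{tr}(\gamma^kB_-)$. Using $\mathrm{tr}\,\gamma_N^k=1$ and (4), we find
$$\Lambda\le\mathfrak e+\mathrm{tr}\big(\gamma^k(A_k-\mathfrak e)\big)=\int\Big\{\int_0^T\|P_th\|^{2k}dt+\mathfrak e\,(1-\|h\|^{2k})\Big\}\mu(dh).$$

Let $k\to\infty$. If $\|h\|<1$, the expression in braces tends to $\mathfrak e$. If $\|h\|=1$, it tends to $\mathrm{Leb}\{t:P_th=h\}$. This is at most $\mathfrak h$, since $P_th=h$ places both the real and the imaginary part of $h$ in $H_t$. Dominated convergence gives $\Lambda\le\max\{\mathfrak e,\mathfrak h\}$.

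Finally, suppose that each $P_t$ has finite rank. If unit vectors $h_n$ tend weakly to zero, then $\int_I\|P_th_n\|^2dt\to0$ by dominated convergence. Thus $\mathfrak e=0$. $\bullet$

**Remark 4.3** Let $\zeta$ be an $\mathcal F_0$-measurable standard Gaussian vector in $R^3$. At time $t$ let the controller see the projection of $\zeta$ on the plane orthogonal to $(1,t,t^2)$. A nonzero vector lies in at most two of these planes, so $\mathfrak m=0$ and Theorem 3.3 applies. Yet any two of the $\mathcal G_t$ share a nondegenerate Gaussian variable. The absolute continuity condition of Corollary 3.4 therefore fails for every pair of times.

**Remark 4.4** Both terms in the formula are needed. If $\mathcal G_t=\sigma(\zeta)$ for all $t$, then $\mathfrak e=0$ and $\mathfrak h=T$. On the other hand, let $T=\pi$ and
$$\mathcal G_t=\sigma\{W_1(s)\cos t+W_2(s)\sin t:\ s\le t\}.$$
Distinct spaces $H_t$ intersect trivially, so $\mathfrak h=0$. On $H\cong L^2(I;R^2)$, the operator $A_1$ is multiplication by the matrix $\int_s^\pi n(t)n(t)^*dt$, where $n(t)=(\cos t,\sin t)^*$. Hence $\mathfrak m=\mathfrak e=\pi/2$.

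## 5. Necessary and Sufficient Conditions of Lower Semicontinuity

When the span is positive, semicontinuity depends on the cost. We now determine this dependence for controllers with a sliding memory. Let $y$ be an adapted càdlàg process with values in a Euclidean space. Assume one of the following.

**(O1)** $y$ is Markov, $y(0)$ is constant, and the transition probabilities have Lebesgue densities. We put $\mathcal Y_{[a,b]}=\sigma\{y(s):a\le s\le b\}$.

**(O2)** $y$ is a Lévy process with nonzero Gaussian part. We put $\mathcal Y_{[a,b]}=\sigma\{y(s)-y(a):a\le s\le b\}$.

All these $\sigma$-algebras are completed. Fix $0<\delta\le T$ and set
$$S_t=[(t-\delta)^+,t],\qquad\mathcal G_t=\mathcal Y_{S_t}.\tag{5}$$
The case $\delta=T$ is perfect recall. Write $E_S$ for conditional expectation given $\mathcal Y_S$. We need three properties.

**(P1)** $\mathcal Y_{[a,b]}$ is nonatomic for $a<b$.

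This holds because it contains a random variable with a density.

**(P2)** If the closed intervals $S,S'$ intersect, then $E_SE_{S'}=E_{S\cap S'}$.

Indeed, let $a\le a'\le b\le b'$, and let $f$ be $\mathcal Y_{[a',b']}$-measurable. By the Markov property, or by independence of increments, $E_{[0,b]}f$ is $\mathcal Y_{[a',b]}$-measurable. Hence $E_{[a,b]}f=E_{[a',b]}f$. The reverse order follows by taking adjoints, and nested intervals are immediate.

**(P3)** For each finite grid of $I$ there is a random vector $\eta=(\eta_1,\dots,\eta_M)$ whose law is absolutely continuous with respect to the product of the laws of the $\eta_j$. Each $\eta_j$ is attached to a set $\Delta_j$, which is a grid point or a closed grid cell. For grid points $a\le b$, the algebra $\mathcal Y_{[a,b]}$ is generated by the $\eta_j$ with $\Delta_j\subset[a,b]$.

Under (O2), take for each cell a real variable generating its $\sigma$-algebra. These variables are independent.

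Under (O1), attach to each positive grid point the value of $y$ there. For a cell, let $\chi$ be a real variable generating its $\sigma$-algebra. The conditional distribution function of $\chi$ given the two end values is continuous, because the midpoint value of $y$ has a conditional density. Attach to the cell the value of this function at $\chi$. This variable is uniform, is independent of the end values, and together with them determines $\chi$. Given all grid values, the paths on different cells are independent, with laws depending only on their end values. Hence the cell variables are independent of one another and of the grid values. The grid values have a joint Lebesgue density, and (P3) follows.

The next lemma shows that the two ends of the window can be discarded, uniformly in the control.

**Lemma 5.1** Take a uniform grid of mesh $\Delta\le\delta/4$. Let $S'_t$ be the largest interval with grid end points contained in $S_t$. For $u\in\mathcal U_{ad}$ put $u^\Delta_t=E_{S'_t}u_t$. Then $D(u,u^\Delta)^2\le K\Delta$, where $K$ depends only on $T$ and $\delta$.

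**Proof.** The operators $R_t=E_{S_t}-E_{S'_t}$ are orthogonal projections. Let $L\subset I$ be an interval of length at most $\delta/2$. The last grid point not exceeding $\inf L$ belongs to $S'_t$ for every $t\in L$. By (P2), all the projections $E_{S_t}$ and $E_{S'_t}$ with $t\in L$ commute.

Let $r<s<t$ be points of $L$ separated by at least $\Delta$. Then $S_r\cap S_t\subset S'_s$. Hence $R_sE_{S_r}E_{S_t}=0$, and so $R_rR_sR_t=0$. A sum of commuting projections, any three of which have product zero, has norm at most $2$. Apply this to the times in $L\cap(\vartheta+\Delta\mathbb Z)$ and integrate over $\vartheta\in[0,\Delta)$. We obtain $\|\int_LR_t\,dt\|\le2\Delta$, and therefore
$$\Big\|\int_0^TR_t\,dt\Big\|\le2\Delta\,(2T/\delta+1).$$

Now $u_t-u_t^\Delta=R_tu_t$. For $f=\int_0^\tau R_tu_t\,dt$ we have
$$\|f\|^2=\int_0^\tau(u_t,R_tf)\,dt\le\|u\|\,\Big\|\int_0^TR_t\,dt\Big\|^{1/2}\|f\|.$$
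Thus $\|f\|^2\le K\Delta$, and integration over $\tau$ finishes the proof. $\bullet$

For use in Section 6 we allow an additional cost. Let $c$ be a continuous convex function on $\mathcal M_1(U)$, and put
$$J_c(u)=J(u)+\mathcal E\int_0^Tc(u_t)\,dt .$$
The choice $c=0$ gives (2). The added term is convex and norm continuous, hence vaguely lower semicontinuous.

Call $J_c$ *$\delta$-convex* if
$$J_c(\lambda u+(1-\lambda)u')\le\lambda J_c(u)+(1-\lambda)J_c(u'),\qquad0<\lambda<1,\tag{6}$$
whenever $u,u'\in\mathcal U_{ad}$ coincide outside some deterministic time interval $[a,a+\delta]$, $0\le a<T$.

**Theorem 5.2** Assume (A1), (A2) and either (O1) or (O2), and let $\mathcal G$ be given by (5). Then $J_c$ is vaguely lower semicontinuous on $\mathcal U_{ad}$ if and only if it is $\delta$-convex.

**Proof.** *Necessity.* Suppose first that $u=u'$ outside $[a',a+\delta]$, where $a<a'<T$. By (P1) there are independent events $B_n\in\mathcal Y_{[a,a']}$ of probability $\lambda$, and then $1_{B_n}\to\lambda$ weak star.

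Let $u^n=u$ on $B_n$ and $u^n=u'$ off $B_n$. This control is admissible, since $[a,a']\subset S_t$ for $t\in[a',a+\delta]\cap I$. It converges vaguely to $\lambda u+(1-\lambda)u'$. For any $F$ as in Lemma 2.1,
$$\mathcal EF(u^n)=\mathcal E\{1_{B_n}F(u)+1_{B_n^c}F(u')\}\longrightarrow\lambda\,\mathcal EF(u)+(1-\lambda)\,\mathcal EF(u').$$
The term with $c$ behaves in the same way. Hence $J_c(u^n)$ tends to the right side of (6), and lower semicontinuity gives (6).

In general, redefine $u'$ to equal $u$ on $[a,a']$, let $a'\downarrow a$, and use norm continuity.

*Sufficiency, step 1: reduction to a product measure.* Fix a grid as in Lemma 5.1. Let $\mathcal U^\Delta$ be the set of controls adapted to $\mathcal Y_{S'_t}$. In steps 1 to 3 we prove that $J_c$ is lower semicontinuous on $\mathcal U^\Delta$.

Take $\eta$ from (P3). Let $Q=\bigotimes_jQ_j$ be the product of its marginals, and let $\rho$ be the density of its law with respect to $Q$. The set $L_j=\{t:\Delta_j\subset S_t\}$ lies in an interval of length $\delta$.

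A *rule* is a Borel map $\phi(t,\eta)\in\mathcal M_1(U)$ that depends on $\eta_j$ only when $t\in L_j$. Rules define exactly the controls in $\mathcal U^\Delta$, and we write $J_c(\phi)$ for the corresponding cost.

Let $u^n\to u$ vaguely in $\mathcal U^\Delta$, with rules $\phi^n$. Pass to a subsequence along which $J_c(u^n)$ tends to its lower limit and $\phi^n$ tends weakly in $L^2(dt\times Q;l^2)$ to a rule $\phi^\infty$. Rules are uniformly bounded and $\rho\in L^1(Q)$, so $\phi^\infty$ represents $u$.

Fix $\varepsilon>0$, take $F$ from Lemma 2.1, and put
$$w=\rho\,\mathcal E\{F\mid\eta\}\in L^1(Q;C(\mathcal V)).$$
For every rule $\phi$,
$$\Big|J(\phi)-\int w\big(\eta,\phi(\cdot,\eta)\big)\,Q(d\eta)\Big|\le\varepsilon.\tag{7}$$

*Step 2: a Jensen inequality.* Partition the range of each $\eta_j$ into finitely many sets of positive $Q_j$-measure. Let $\Pi$ be conditional expectation under $Q$ given the product partition.

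For each $j$, let $\theta_j$ be a random table. For every set of the $j$-th partition, it contains one sample from $Q_j$ conditioned on that set. All samples are independent and are defined on an auxiliary space. Let $\eta^\theta$ be obtained by replacing each $\eta_j$ with the entry of $\theta_j$ for the set containing $\eta_j$.

For fixed $\theta$, the map $\phi^\theta(t,\eta)=\phi(t,\eta^\theta)$ is again a rule. Its mean over $\theta$ is $\Pi\phi$. A change of $\theta_j$ alters it only at times in $L_j$, and this remains true after averaging over any of the other tables. On a set of controls with prescribed values outside $L_j$, the functional $J_c$ is convex and norm continuous. We may therefore apply Jensen's inequality to $\theta_1,\dots,\theta_M$ in turn, which gives
$$J_c(\Pi\phi)\le\mathcal E_\theta J_c(\phi^\theta).$$

If $\eta$ has law $Q$ and is independent of $\theta$, then $\eta$ and $\eta^\theta$ are conditionally independent and identically distributed given the product cell. Hence
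$$\mathcal E_\theta\int w\big(\eta,\phi^\theta(\cdot,\eta)\big)\,Q(d\eta)=\int(\Pi w)\big(\eta,\phi(\cdot,\eta)\big)\,Q(d\eta).$$
The same identity holds for the term with $c$, with $\rho$ and $\Pi\rho$ as weights. Using (7) twice, we obtain for every rule
$$J_c(\Pi\phi)\le J_c(\phi)+2\varepsilon+\|\Pi w-w\|_{L^1(Q;C(\mathcal V))}+T\|c\|_\infty\|\Pi\rho-\rho\|_{L^1(Q)}.\tag{8}$$
The error terms do not depend on $\phi$.

*Step 3: passage to the limit on a fixed grid.* On each of the finitely many product cells, $\Pi\phi^n\to\Pi\phi^\infty$ in $\mathcal V$. By Lemma 2.1 and the lower semicontinuity of the term with $c$,
$$J_c(\Pi\phi^\infty)\le\liminf_nJ_c(\Pi\phi^n).$$
Insert (8), and then refine the partitions along a sequence that generates the Borel sets up to null sets. By martingale convergence, the last two terms of (8) vanish and $\Pi\phi^\infty\to\phi^\infty$ in $L^2(dt\times Q;l^2)$. Since rules are bounded and $\rho\in L^1(Q)$, the corresponding controls converge in norm. Thus $J_c(u)\le\liminf J_c(u^n)+2\varepsilon$, and $\varepsilon$ is arbitrary.

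*Step 4: removal of the grid.* Let $u^n\to u$ vaguely in $\mathcal U_{ad}$. The map $u\mapsto u^\Delta$ is linear and bounded, so $(u^n)^\Delta\to u^\Delta$ vaguely. By conditional Jensen, this map does not increase the term with $c$. By Lemmas 2.1 and 5.1, it changes $J$ by at most a number $\varepsilon(\Delta)$, which is independent of the control and tends to zero with $\Delta$. Step 3 gives
$$J_c(u^\Delta)\le\liminf_nJ_c(u^n)+\varepsilon(\Delta).$$
Finally, $D(u^\Delta,u)\to0$ implies $J_c(u)\le\liminf_{\Delta\to0}J_c(u^\Delta)$. $\bullet$

**Remark 5.3** For $\delta<T$, $\delta$-convexity is strictly weaker than convexity, even when $c=0$. Let $U=\{-1,1\}$, and let $I_1,I_2\subset I$ be intervals of positive length at distance at least $\delta$. Take $b_i=1_{I_i}(t)\xi$, no noise, and $x_0=0$. The cost $\mathcal E\{x_1(T)x_2(T)\}$ is not convex. Both it and its negative are $\delta$-convex, so it is vaguely continuous.

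**Remark 5.4** For a general information structure, convexity along variations of duration $\mathfrak m$ is not sufficient. The following example borrows the resonance of three waves from Šverák [14].

Let $T=5$, and let $\zeta_1,\zeta_2$ be independent $\mathcal F_0$-measurable standard Gaussians. The controller sees $\zeta_1$ on $I_1=[0,1]$, $\zeta_2$ on $I_2=[2,3]$, $\zeta_1+\zeta_2$ on $I_3=[4,5]$, and nothing at other times. Theorem 4.2 gives $\mathfrak m=1$.

Use the dynamics of Remark 5.3 with three coordinates, and let $\Phi=x_1x_2x_3$ on the reachable cube. The cost is affine along every variation of duration $1$. Take controls whose means on the three intervals are $\cos n\zeta_1$, $\cos n\zeta_2$ and $-\cos n(\zeta_1+\zeta_2)$, and zero elsewhere. They converge vaguely to a control of cost zero. Their costs tend to $-1/4$, because
$$4\cos\alpha\cos\beta\cos(\alpha+\beta)=1+\cos2\alpha+\cos2\beta+\cos2(\alpha+\beta).$$

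## 6. Existence of Optimal Regular Controls

Strong convexity of the control cost can compensate for a small positive span, under any information structure. Here we assume:

**(A3)** $U$ is convex, $b=b_0(x)+b_1(x)\xi$ and $\ell=\ell_0(x)+\ell_1(\xi)$. The function $\ell_1$ is continuous, and $\ell_1(\xi)-\kappa|\xi|^2$ is convex for some $\kappa>0$. The maps $b_0,b_1,\sigma,C$ are bounded. They, $\ell_0$ and $\Phi$ are $C^2$ in $x$, with uniformly bounded first and second derivatives.

We regard $\mathcal U^r$ as a weakly compact convex subset of $L^2(I\times\Omega;R^d)$. The functional $J$ need not be convex on it.

**Theorem 6.1** Under (A3) there is $m_0>0$, depending on $T$ and the data but not on $\mathcal G$, with the following property. If $\mathfrak m(\mathcal G)\le m_0$, then $J$ is weakly lower semicontinuous on $\mathcal U^r$, and some regular control is optimal in $\mathcal U_{ad}$. Moreover, every minimizing sequence in $\mathcal U^r$ has a subsequence converging in $L^2$ norm.

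**Proof.** Let $u^n\to u$ weakly in $\mathcal U^r$. Suppressing the index $n$, write
$$v=u^n-u,\qquad V(t)=\int_0^tv_s\,ds,\qquad x=x^u,\qquad e=x^{u^n}-x .$$
By (3) and dominated convergence, $\mathcal E\int_I|V|^2dt\le T\mathfrak m\|v\|^2+o(1)$. Since $\sup|V|^2\le2\int_I|V||v|\,dt$, it follows that
$$\mathcal E\sup|V|^2\le2\sqrt{T\mathfrak m}\,\|v\|^2+o(1).$$

By Itô's formula, $b_1(x(t))$ is a semimartingale with bounded drift, diffusion and jump coefficients. Integration by parts gives
$$\mathcal E\sup_t\Big|\int_0^tb_1(x(s))v_s\,ds\Big|^2\le K\,\mathcal E\sup|V|^2 .$$
Apart from this integral, all coefficients in the equation for $e$ are bounded by $K|e|$. Gronwall's inequality gives $\mathcal E\sup|e|^2\le K\mathcal E\sup|V|^2$. Since $\mathfrak m\le T$, the Cauchy–Schwarz inequality now yields
$$\Theta\equiv\mathcal E\sup|e|^2+\mathcal E\int_I|e||v|\,dt\le K\mathfrak m^{1/4}\|v\|^2+o(1).\tag{9}$$

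Let $\hat e$ solve the variational equation
$$d\hat e=\big(b_x(x,u)\hat e+b_1(x)v\big)dt+\sigma_x(x)\hat e\,dW+\int_ZC_x(x(t-),z)\hat e(t-)\,q(dz\times dt),\qquad\hat e(0)=0.$$
The remainder $r=e-\hat e$ has drift bounded by $K(|r|+|e|^2+|e||v|)$. Its diffusion and jump coefficients are bounded by $K(|r|+|e|^2)$. Apply Davis' inequality to the Brownian integral and the total variation bound to the jump integral. This gives
$$\mathcal E\sup_{s\le t}|r|\le K\,\mathcal E\Big(\int_0^t|r|^2ds\Big)^{1/2}+K\Theta\le\tfrac12\,\mathcal E\sup_{s\le t}|r|+K\int_0^t\mathcal E|r|\,ds+K\Theta .$$
Hence $\mathcal E\sup|r|\le K\Theta$.

By Taylor's formula, the part of $J(u^n)-J(u)$ coming from $\ell_0$ and $\Phi$ differs by at most $K\Theta$ from
$$\mathcal E\Big\{\int_I(\ell_{0,x}(x),\hat e)\,dt+(\Phi_x(x(T)),\hat e(T))\Big\}.$$
This is a bounded linear functional of $v$, so it tends to zero. Convexity of $\ell_1-\kappa|\cdot|^2$ and weak convergence give
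$$\mathcal E\int_I\big(\ell_1(u^n_t)-\ell_1(u_t)\big)dt\ge\kappa\|v\|^2-o(1).$$
Together with (9), this shows that
$$J(u^n)\ge J(u)+(\kappa-K\mathfrak m^{1/4})\|u^n-u\|^2-o(1),\tag{10}$$
with $K$ independent of $\mathcal G$.

Take $m_0=(\kappa/2K)^4$. Then (10) gives lower semicontinuity. Applied to a weakly convergent minimizing sequence, it gives a minimizer in $\mathcal U^r$ and norm convergence to it. Replacing a relaxed control by its mean leaves the state unchanged and does not increase the cost. Hence this minimizer is optimal in $\mathcal U_{ad}$. $\bullet$

Our last result shows that the span is exactly the quantity that a threshold for semicontinuity has to control. It also computes the span of a sliding window.

**Theorem 6.2** Let $U=[-1,1]$, $\dot x=u$, $x(0)=0$ and $\Phi\in C^2(R)$. On $\mathcal U^r$ consider
$$J(u)=\mathcal E\Big\{\int_0^Tu_t^2\,dt+\Phi(x(T))\Big\}.$$

(i) Let $\Phi(x)=-\gamma x^2$ with $\gamma>0$, and let $\mathcal G$ be any information structure. Then $J$ is weakly lower semicontinuous if and only if $\gamma\,\mathfrak m(\mathcal G)\le1$.

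(ii) Let $\mathcal G$ be the window (5), under (O1) or (O2). Then $J$ is weakly lower semicontinuous if and only if $\Phi''\ge-2/\delta$ on $[-T,T]$. Consequently $\mathfrak m(\mathcal G)=\delta$.

**Proof.** Only the values of $\Phi$ on $[-T,T]$ matter, so we may assume (A2).

In case (i), for a null sequence of admissible variations $v^n$,
$$J(u+v^n)-J(u)=\|v^n\|^2-\gamma\,\mathcal E\Big|\int_Iv_t^n\,dt\Big|^2+o(1).$$
Lemma 3.2(i) gives sufficiency. Lemma 3.2(ii), with $u=0$ and $m'=1/\gamma$, gives necessity.

For (ii), take $\ell=0$ and $c(\mu)=(\int\xi\,\mu(d\xi))^2$ in Theorem 5.2. Then $J_c$ is the present $J$ composed with the operation of taking means. That operation is affine and maps the compact metric space $\mathcal U_{ad}$ continuously onto $\mathcal U^r$ with its weak topology. Hence $J$ is weakly lower semicontinuous if and only if it is convex along variations $v$ of duration $\delta$.

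The second derivative of $J$ along such a variation is
$$2\|v\|^2+\mathcal E\Big\{\Phi''(x(T))\Big(\int_Iv_t\,dt\Big)^2\Big\}.$$
Since $(\int_Iv_t\,dt)^2\le\delta\int_Iv_t^2\,dt$, this is nonnegative when $\Phi''\ge-2/\delta$ on $[-T,T]$. Conversely, constant controls $u\in(-1,1)$ and $v=1_{[0,\delta]}$ give $2\delta+\delta^2\Phi''(uT)\ge0$.

Taking $\Phi(x)=-\gamma x^2$ and comparing with (i), we conclude that $\mathfrak m(\mathcal G)=\delta$. $\bullet$
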